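# The Size of the Absorbable Region: A Polynomial–Exponential Dichotomy for Minor-Closed Families of DC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absorbable region of a microgrid is the set of renewable outputs that it can accommodate. It is usually computed by generating its boundaries one at a time. This paper studies how many boundaries there can be, in the single-period lossless DC model with interval demands. We construct a microgrid with two renewable units, $3n+5$ buses and equal reactances whose region has at least $2^n$ edges. Opening one tie line leaves $O(n^2)$ edges. We then identify the topologies on which such growth is possible, for a fixed number $J\ge2$ of units and in the worst case over the network data. Let $\kappa$ be the largest number of junction buses on one loop. Every topology with $\kappa\ge 16$ admits a region with $2^{\Omega(\sqrt\kappa)}$ facets. For bounded $\kappa$ the number of facets is polynomial in the network size, and the degree must grow with $\kappa$. Consequently, a minor-closed family of topologies has regions of polynomial size exactly when it omits a fan and a ring of triangles. Otherwise it has regions of exponential size.

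## Nomenclature

| Symbol | Meaning |
|---|---|
| $G$, $N$ | Network topology and its number of buses |
| $\beta_l$, $F_l$ | Susceptance and flow limit of line $l$ |
| $d_u\in[\underline d_u,\overline d_u]$ | Total demand at bus $u$ |
| $w_j$, $J$ | Output of renewable unit $j$ and number of units |
| $W$ | Absorbable region |
| $\Phi_J(G)$ | Largest number of facets of $W$ on topology $G$ |
| $\kappa(G)$ | Largest number of junctions on one loop |

## I. Introduction

An operator who relies on wind and solar power needs to know which outputs the network can absorb. The do-not-exceed limit [2] answers with a box, and the dispatchable region [3] answers with the exact feasible set. Chen, Wei, Wang, Zhou and Catalão [1] extended the latter to the *absorbable region* of a market. They proved that their energy sharing mechanism has the same region as centralized dispatch, and computed it by adding one cutting plane per iteration (their Algorithm 2). They noted that tighter constraints call for more iterations, but regarded the method as efficient because each step needs only linear programs. Their 38-bus and 69-bus tests stop within 36 iterations. How far this performance extends depends on the number of facets of the region.

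Earlier work related to this question falls into two groups. The first develops ways to compute the region, by restricting attention to boundaries likely to be active [4], by improved computational techniques [5], or by relaxations of three-phase models [6]. The second studies projections of general polytopes. A planar projection can have exponentially many edges [7], [8], even when each inequality involves only two variables [9]. Folding the plane repeatedly approximates a disk with exponential accuracy [10].

The second group does not settle the matter for power networks, whose constraints all come from one graph Laplacian. For example, if Kirchhoff's voltage law is dropped, the region of two units has at most six edges on every graph (Section II-B). To our knowledge, it was not known which DC topologies can produce large regions. This paper makes two contributions.

1) **Lower Bound.** We give an explicit two-unit microgrid whose boundary contains an affine image of the $2^n$-piece interpolant of a parabola. The projection algorithm of [1] needs at least $2^n$ iterations on it. The example also shows that accuracy $\varepsilon$ can require $\Omega(\varepsilon^{-1/2})$ edges with only $O(\log(1/\varepsilon))$ buses.

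2) **Topological Characterization.** For fixed $J\ge2$, we bound the worst-case number of facets from both sides in terms of $\kappa$. For minor-closed families this yields a dichotomy between polynomial and exponential size, with two explicit obstructions.

Section II states the model and the characterization. Section III constructs the two obstructions. Section IV works through an example, and Section V concludes. The remaining proofs are in the Appendix.

## II. Size of the Absorbable Region

### A. Problem description

The topology $G$ is a connected simple graph with $N\ge2$ buses. Parallel lines carry proportional flows and can be merged. Line $l=uv$ has susceptance $\beta_l>0$ and limit $F_l>0$. The fixed and elastic demands at bus $u$ add up to $d_u\in[\underline d_u,\overline d_u]$, where $0\le\underline d_u\le\overline d_u<\infty$. The absorbable region $W$ is the set of $w\in\mathbb R^J_{\ge0}$ for which some demands $d$ in these intervals and some angles $\theta$ satisfy

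$$
\sum_{j\text{ at }u}w_j-d_u=\sum_{v\sim u}\beta_{uv}(\theta_u-\theta_v)\quad\forall u,
\qquad
|\beta_{uv}(\theta_u-\theta_v)|\le F_{uv}\quad\forall uv. \tag{1}
$$

This is the model of [1, Sec. III-C], written with angles. By [1], $W$ is the region of both centralized dispatch and energy sharing. It is a polytope.

**Definition 1** (Region Size). $\Phi_J(G)$ is the largest number of facets of $W$ over all susceptances, limits, demand intervals and locations of the $J$ units on $G$.

A *block* of $G$ is a maximal 2-connected subgraph or a line that lies on no cycle. Every cycle lies in one block.

**Definition 2** (Junction Number). A *junction* of a block is a bus with at least three neighbors in that block. The *junction number* $\kappa(G)$ is the largest number of junctions of a block that lie on one cycle of that block. For a tree it is zero.

Lateral feeders do not create junctions, and neither do loops that share only one bus. A *minor* of $G$ is obtained by deleting buses or lines and contracting lines. The following two topologies are the obstructions.

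**Definition 3** (Ring and Fan). Let $n\ge1$.

- $\mathsf{Ring}_n$ consists of the triangles $a_{i-1}b_ia_i$ for $i=1,\dots,n+1$, an *exit line* $a_{n+1}e$ and a *tie line* $a_0e$. It has $2n+4$ buses.
- $\mathsf{Fan}_n$ consists of a path of $2n+2$ buses and one more bus adjacent to all of them. It has $2n+3$ buses.

### B. Characterization by topology

**Proposition 1.** Let $J\ge2$ and $\kappa=\kappa(G)$.

(a) If $\kappa\ge16$, then $\Phi_J(G)\ge2^{\lfloor\sqrt\kappa/2\rfloor-1}$.

(b) $\Phi_J(G)\le N^{C(\kappa,J)}$, where the exponent depends only on $\kappa$ and $J$. The same bound holds for the number of vertices of $W$. It remains valid if demands may be negative.

The proof is in Appendices A and B. Part (a) applies to every topology, and it uses only nonnegative demands.

**Proposition 2.** Fix $J\ge2$. Let $\mathcal F$ be a family of connected topologies that contains every connected minor of each of its members. Exactly one of the following holds.

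(a) $\mathcal F$ omits some ring and some fan. Then there is a constant $C$ with $\Phi_J(G)\le N^C$ for all $G\in\mathcal F$.

(b) $\mathcal F$ contains all rings or all fans. Then $\Phi_J(G)\ge2^{N/2-2}$ for infinitely many $G\in\mathcal F$.

The proof is in Appendix C. Case (a) covers trees, networks whose loops share no line, and networks with a bounded number of independent loops. It also covers families with arbitrarily many interlocking loops, such as any number of feeders run between a fixed set of substations. Case (b) covers outerplanar, series-parallel and planar networks.

The exponent in Proposition 1(b) cannot be made independent of $\kappa$, even if the bound is multiplied by a function of $\kappa$.

**Proposition 3.** For each fixed integer $p\ge2$ there are arbitrarily large topologies with $\kappa\le2p+4$ and $\Phi_2(G)=\Omega(N^{\lfloor p/2\rfloor})$.

The proof is in Appendix D.

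**Remark on the voltage law.** If only power balance and line limits are imposed, (1) becomes a network flow problem. An edge of its feasible polytope moves flow along a single path or cycle. For $J=2$ it therefore projects to zero or to one of the directions $(1,0)$, $(0,1)$, $(1,-1)$. The region then has at most six edges. All the growth above comes from the voltage law.

**Remark on computation.** The lower bounds apply to every algorithm that lists the facets of $W$. When $\kappa$ and $J$ are fixed, Proposition 1(b) lets the convex hull method [11] find $W$ with polynomially many linear programs, since each step either certifies a facet of the current hull or finds a new vertex. We do not claim such a bound for Algorithm 2 of [1].

## III. Networks with Exponentially Many Boundaries

### A. Folding inequalities

For real $z$, put

$$T(z)=\min\{2z,\,2-2z\},\qquad \psi_n(z)=\sum_{i=1}^n4^{-i}T^i(z),$$

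where $T^i$ is the $i$-th iterate. This sawtooth expansion of a parabola is classical and is used, for example, in [12]. The inequalities below are of the Klee–Minty type studied in [9]. Our task will be to enforce them with line limits.

**Lemma 1.**

(a) $\psi_n$ has Lipschitz constant less than 1. On $[0,1]$ it is the piecewise linear interpolant of $z(1-z)$ at the multiples of $2^{-n}$.

(b) If real numbers $\xi_0,\dots,\xi_n$ satisfy

$$\xi_{i-1}+2\xi_i\le4^{1-i},\qquad 2\xi_i-\xi_{i-1}\le0\qquad(1\le i\le n), \tag{2}$$

then $\sum_{i=1}^n\xi_i\le\psi_n(\xi_0)$. The choice $\xi_i=4^{-i}T^i(\xi_0)$ satisfies (2) and attains this bound. If $\xi_0\in[0,1]$, it has $\xi_i\in[0,4^{-i}]$.

*Proof.* (a) The Lipschitz constant is at most $\sum_{i\le n}2^{-i}<1$. On $[0,1]$, the function $q(z)=z(1-z)$ satisfies $q=\frac14(T+q\circ T)$. Hence $q=\psi_n+4^{-n}q\circ T^n$. The last term vanishes at the multiples of $2^{-n}$, and $\psi_n$ is affine between them.

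(b) With $z_i=4^i\xi_i$, condition (2) reads $z_i\le T(z_{i-1})$. The function $z+\psi_{n-1}(z)$ is increasing by (a), where $\psi_0=0$. Induction on $n$ gives

$$\sum_{i=1}^n4^{-i}z_i\le\tfrac14\big(z_1+\psi_{n-1}(z_1)\big)\le\tfrac14\big(T(z_0)+\psi_{n-1}(T(z_0))\big)=\psi_n(z_0).$$

The remaining claims follow from the definitions and $T([0,1])=[0,1]$. ∎

Both constructions use the constants

$$\bar f_i=4\left(\tfrac34\right)^i,\qquad F_i=\frac{\bar f_{i-1}+2\bar f_i}{4}+4^{-i},\qquad F_i'=\frac{2\bar f_i-\bar f_{i-1}}{4}. \tag{3}$$

If $f_i=\bar f_i+\xi_i$, then (2) is equivalent to

$$\frac{f_{i-1}+2f_i}{4}\le F_i,\qquad\frac{2f_i-f_{i-1}}{4}\le F_i'\qquad(1\le i\le n). \tag{4}$$

We have $\bar f_{i-1}-\bar f_i=(3/4)^{i-1}$ and $2\bar f_i-\bar f_{i-1}=2(3/4)^{i-1}$. So whenever $\xi_i\in[0,4^{-i}]$ for all $i$,

$$0<f_i\le5,\qquad 0\le f_{i-1}-f_i\le2,\qquad 2f_i-f_{i-1}>0. \tag{5}$$

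### B. The ring

Assign the following data to $\mathsf{Ring}_n$.

- The lines $b_ia_i$ have reactance 2. All other lines have reactance 1.
- Unit 1 is at $a_0$ and unit 2 is at $e$.
- Each $b_i$ has demand in $[0,2]$. Bus $e$ has fixed demand 11. There is no other demand.
- For $1\le i\le n$, line $a_{i-1}a_i$ has limit $F_i$ and line $b_ia_i$ has limit $F_i'$. The exit line has limit $\bar f_{n+1}$. All other lines have limit 11.

Splitting each line $b_ia_i$ at a bus without demand gives the same region on $3n+5$ buses with equal reactances.

**Proposition 4.** Let $r=(3/4)^n$. This microgrid has $W\subseteq[0,20]^2$ and the following properties.

(a) For every $s\in[0,1]$,

$$\max\{w_1:\ w\in W,\ w_1+w_2=15-3r+s\}=14-\tfrac92r+\tfrac54s+\tfrac34\psi_n(s). \tag{6}$$

Hence $W$ has at least $2^n$ edges that are parallel to neither axis.

(b) For $1\le k\le n$, every convex polygon within Euclidean Hausdorff distance $4^{-k}/6$ of $W$ has at least $2^{k-1}$ vertices.

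(c) If the tie line is removed, the region has $O(n^2)$ edges.

*Proof.* Let $f_{i-1}$ be the power entering triangle $i$ at $a_{i-1}$, and $f_i$ the power leaving it at $a_i$. The demand at $b_i$ is $f_{i-1}-f_i$, and the exit line carries $f_{n+1}$. Kirchhoff's laws give the flows

$$a_{i-1}\to a_i:\ \frac{f_{i-1}+2f_i}{4},\qquad b_i\to a_i:\ \frac{2f_i-f_{i-1}}{4},\qquad a_{i-1}\to b_i:\ \frac{3f_{i-1}-2f_i}{4}.$$

The tie flow $t$ from $a_0$ to $e$ equals the angle drop along $a_0a_1\cdots a_{n+1}e$. Therefore

$$t=\tfrac14f_0+\tfrac34\sum_{i=1}^nf_i+\tfrac32f_{n+1},\qquad w_1=f_0+t,\qquad w_2=11-f_{n+1}-t.$$

Every vector $(f_0,\dots,f_{n+1})$ defines in this way a solution of the flow equations. The limits in the first triangle give $f_0\le2(F_1+F_1')=6.5$. Also $|f_{n+1}|\le2.25$. Thus $w_1+w_2<20$.

(a) Write $f_i=\bar f_i+\xi_i$ and $s=w_1+w_2-15+3r$. Summing the geometric series gives

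$$s=\xi_0-\xi_{n+1},\qquad w_1=14-\tfrac92r+\tfrac54\xi_0+\tfrac34\sum_{i=1}^n\xi_i+\tfrac32\xi_{n+1}.$$

The line limits imply (4) and $\xi_{n+1}\le0$, so $\xi_0\le s$. By Lemma 1, $\sum_{i=1}^n\xi_i\le\psi_n(\xi_0)$, and $\frac54z+\frac34\psi_n(z)$ is increasing. This proves "$\le$" in (6).

For equality, take $\xi_i=4^{-i}T^i(s)$ for $0\le i\le n$ and $\xi_{n+1}=0$. Then (4) holds. By (5), the demands lie in $[0,2]$, the flows in (4) are positive, and no flow in a triangle exceeds $15/4$ in absolute value. The exit line is exactly at its limit. Finally,

$$0<t=10-\tfrac92r+\tfrac14s+\tfrac34\psi_n(s)<10.5-\tfrac92r.$$

Since $f_{n+1}=3r$, the tie limit holds and $w_1,w_2>0$.

The right side of (6) has the $2^n$ distinct slopes $2-\frac34(2j+1)2^{-n}$ for $0\le j<2^n$. An edge parallel to an axis would have slope 0 or 1, and neither occurs.

(b) Put $v=\frac43\left(w_1-14+\frac92r-\frac54s\right)$. In the coordinates $(s,v)$, the upper boundary of $W$ over $[0,1]$ is the graph of $\psi_n$. For $s_j=j2^{-k}$ with $0<j<2^k$, the tangent to $s(1-s)$ at $s_j$ supports $W$. Hence

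$$\max_W\ \big(v-(1-2s_j)s\big)=s_j^2.$$

As a function of $w$, each of these objectives has gradient norm less than 3. Over the approximating polygon, each maximum therefore changes by less than $4^{-k}/2$.

Suppose one vertex of that polygon were optimal for three indices. The objective is affine in $s_j$, so the vertex would be optimal for three consecutive indices. The second difference of those three maxima would be zero. But the second difference of $s_j^2$ is $2\cdot4^{-k}$, and it changes by less than $2\cdot4^{-k}$. So each vertex serves at most two of the $2^k-1$ indices.

(c) Without the tie line, $w_1=f_0$ and $w_2=11-f_{n+1}$. Triangle $i$ confines $(f_{i-1},f_i)$ to a polygon with at most eight vertices. By Lemma 4(d) in Appendix B, the set of possible $(f_0,f_{n+1})$ has $O(n^2)$ vertices. The exit limit and $w\ge0$ add at most four more. ∎

Algorithm 2 of [1] starts from the nonnegative quadrant, or a box, and adds one inequality per iteration. By (a), it needs at least $2^n$ iterations here, however its cuts are chosen.

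By (b), accuracy $\varepsilon$ can require $\Omega(\varepsilon^{-1/2})$ edges on a network with $O(\log(1/\varepsilon))$ buses. This order is the worst possible, because $O(\varepsilon^{-1/2})$ edges suffice for every convex subset of a fixed square [13].

### C. The fan

**Proposition 5.** $\Phi_2(\mathsf{Fan}_n)\ge2^n$.

*Proof.* Call the center $o$ and the path $u,a_0,b_1,a_1,\dots,b_n,a_n$. Assign the following data.

- The lines $b_ia_i$ have susceptance 2. The lines $oa_0$ and $oa_n$ have susceptances $3/4$ and $1/2$. The other lines $oa_i$ have susceptance $1/4$. All remaining lines have susceptance 1.
- Unit 1 is at $o$ and unit 2 is at $u$.
- Each $a_i$ has demand in $[0,15]$. Bus $u$ has fixed demand 4. There is no other demand.
- The limits are $F_i$ on $ob_i$, $2F_i'$ on $b_ia_i$, 4 on $ou$, and 15 elsewhere.

Let $f_i=\theta_o-\theta_{a_i}=\bar f_i+\xi_i$ and $\theta_o-\theta_u=4+\delta$. Balance at $b_i$ gives $\theta_o-\theta_{b_i}=(f_{i-1}+2f_i)/4$. The flows are then

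$$o\to b_i:\ \frac{f_{i-1}+2f_i}{4},\qquad b_i\to a_i:\ \frac{2f_i-f_{i-1}}{2},\qquad b_i\to a_{i-1}:\ \frac{3f_{i-1}-2f_i}{4}.$$

The limits imply (4) and $\delta\le0$. Balance at $o$ and $u$ gives

$$w_1=c_n+\delta+\sum_{i=0}^n\xi_i,\qquad w_2=\xi_0-2\delta,\qquad\text{where } c_n=4+\sum_{i=0}^n\bar f_i.$$

Thus $\xi_0\le w_2$, and Lemma 1 yields $w_1\le c_n+w_2+\psi_n(w_2)$.

For $w_2\in[0,1]$, take $\delta=0$ and $\xi_i=4^{-i}T^i(w_2)$. This attains the bound and satisfies (4). By (5), each of the at most three lines at $a_i$ delivers between 0 and 5 to that bus, and the flows in (4) are positive. So all demands and limits are respected. The boundary of $W$ therefore contains $2^n$ edges. ∎

## IV. Case Studies

Take the ring with $n=2$. Lines $a_0a_1$ and $a_1a_2$ have limits $2.75$ and $1.9375$. Lines $b_1a_1$ and $b_2a_2$ have limits $0.5$ and $0.375$. The exit line has limit $1.6875$. Table I lists the exact points given by (6).

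**Table I.** Boundary of the absorbable region for $n=2$.

| $s$ | $w_1$ | $w_2$ | Triangle lines congested on the next edge |
|---|---|---|---|
| 0 | 11.46875 | 1.84375 | $b_1a_1,\ b_2a_2$ |
| 1/4 | 11.921875 | 1.640625 | $b_1a_1,\ a_1a_2$ |
| 1/2 | 12.28125 | 1.53125 | $a_0a_1,\ a_1a_2$ |
| 3/4 | 12.546875 | 1.515625 | $a_0a_1,\ b_2a_2$ |
| 1 | 12.71875 | 1.59375 | |

Each of the first $n$ triangles has two possible bottlenecks. As the total renewable output rises, the boundary passes through all $2^n$ combinations. The tie line is not congested along this part of the boundary. Its role is to turn the accumulated angle drop into a flow that the two units must supply.

For $n=21$, the equal-reactance version has 68 buses and more than two million edges. These edges are very short, and the limits (3) are specified to $O(n)$ digits. The example is therefore a worst case and does not predict the behavior of a typical feeder. Proposition 4(b) describes what remains of it at a finite tolerance.

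## V. Conclusion

In the DC model, two renewable units are enough to make the absorbable region exponentially large. For a fixed number of units, polynomial size can be guaranteed over a minor-closed family of topologies exactly when the junction number is bounded on that family. This marks the limit of exact boundary generation, both for energy sharing and for centralized dispatch.

The dependence on $\kappa$ is not determined sharply. The exponent produced by Appendix B grows very quickly, whereas Proposition 3 forces only linear growth. It is also open whether $\sqrt\kappa$ in Proposition 1(a) can be replaced by a multiple of $\kappa$.

## Appendix

### A. Proof of Proposition 1(a)

**Lemma 2.** If $n\ge1$ and $\kappa(G)\ge4(n+1)^2$, then $G$ has $\mathsf{Ring}_n$ or $\mathsf{Fan}_n$ as a minor.

*Proof.* Let $C$ be a cycle in a block $B$ through $\kappa(G)$ junctions. Number its buses $1,\dots,m$ in order. A *piece* is either a chord of $C$, or a component of $B-C$ together with its lines to $C$. Its *feet* are its buses on $C$.

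Every piece has at least two feet, because $B$ is 2-connected. Every junction on $C$ is a foot of some piece. The *span* of a piece is the integer interval from its smallest to its largest foot.

Suppose first that $n+2$ spans are pairwise disjoint. In each of these pieces, choose a path between the extreme feet whose interior avoids $C$. This path and the span form a cycle of length at least three, and the $n+2$ cycles are disjoint. Contract each cycle to a triangle, keeping its two extreme feet distinct. Then contract the arcs of $C$ between successive spans. The result is a closed chain of $n+2$ triangles. Deleting the line between the two feet of one triangle gives $\mathsf{Ring}_n$.

Otherwise, at most $n+1$ buses meet all the spans. This follows by repeatedly selecting the smallest right endpoint among the spans not yet met. So there is a bus $z$ such that the pieces whose spans contain $z$ have at least $4(n+1)$ distinct feet in total. At least $2n+2$ of these feet lie strictly on one side of $z$, say below it.

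Each of these pieces has a foot in $\{z,\dots,m\}$. Contract that arc, together with the interiors of the pieces, to one bus. This bus is adjacent to at least $2n+2$ buses of the path $1,\dots,z-1$. Contracting along the path gives $\mathsf{Fan}_n$. ∎

**Lemma 3.** Let $H$ be a connected minor of $G$. If some two-unit region on $H$ has $M\ge3$ edges, then $\Phi_2(G)\ge M$.

*Proof.* Since $G$ is connected, its buses can be partitioned into connected sets, one for each bus of $H$, so that every line of $H$ is represented by a line between the corresponding sets. Put the demands and units of each bus of $H$ at one bus of its set.

Give the representing lines their susceptances from $H$. Give susceptance $1/\varepsilon$ to a spanning tree of each set, and susceptance $\varepsilon$ to all remaining lines.

We use Kirchhoff's formula [14]. For balanced injections, the DC flow is the average of the flows on all spanning trees, each tree being weighted by the product of its susceptances. As $\varepsilon\to0$, the weight concentrates on trees that contain every $1/\varepsilon$-line and no $\varepsilon$-line. These correspond to the spanning trees of $H$. Hence the flows on the representing lines converge to those in $H$.

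The balanced pairs $(w,d)$ with $w\ge0$ and $d$ in its intervals form a compact set. On this set the flow error is at most some $\eta(\varepsilon)$ that tends to zero. Give each representing line the limit $F_l+\eta(\varepsilon)$. Give every other line a limit equal to the largest total demand, which no flow can exceed.

The resulting region contains the original region $W$ on $H$. It is contained in the region on $H$ with limits $F_l+2\eta(\varepsilon)$. By compactness it converges to $W$ in Hausdorff distance. A limit of polygons with fewer than $M$ vertices has fewer than $M$ vertices. So for small $\varepsilon$ the region on $G$ has at least $M$ edges. ∎

Take $n=\lfloor\sqrt\kappa/2\rfloor-1$. Lemmas 2 and 3, with Propositions 4 and 5, give $\Phi_2(G)\ge2^n$.

For $J>2$, place the additional units anywhere. The two-unit polygon is the face $w_3=\dots=w_J=0$ of the new region. Each of its edges lies in a facet that meets the polygon in that edge only. So the new region has at least as many facets as the polygon has edges. ∎

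### B. Proof of Proposition 1(b)

We first bound the effect of four operations on polytopes. Part (b) is the edge-direction argument of [15], and part (c) builds on the bound for Minkowski sums in [16]. The later recursion along a shallow tree is in the spirit of treedepth methods [17].

**Lemma 4.**

(a) A polytope in $\mathbb R^D$ with $V$ vertices has at most $(V+1)^{D+1}$ nonempty faces. In bounded dimension, the number of vertices grows at most polynomially under an affine map, a product of boundedly many polytopes, or an intersection with boundedly many halfspaces.

(b) If the edges of a polytope, of any dimension, have at most $E$ directions, then every linear image of it in $\mathbb R^D$ has at most $(E+1)^D$ vertices.

(c) Let $P_1,\dots,P_m\subset\mathbb R^a\times\mathbb R^b$ be polytopes with $M$ nonempty faces in total. Then

$$P=\Big\{\Big(\theta,\sum_iq_i\Big):\ (\theta,q_i)\in P_i\ \ \forall i\Big\}$$

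has at most $(M+1)^{a+b}$ vertices.

(d) Let $R_1,\dots,R_m\subset\mathbb R^2$ be polytopes with $V$ vertices in total. The set of $(x_0,x_m)$ for which some $x_1,\dots,x_{m-1}$ satisfy $(x_{i-1},x_i)\in R_i$ for all $i$ has at most $2mV$ vertices.

*Proof.* (a) A face is determined by at most $D+1$ vertices that span its affine hull. Affine maps do not increase the number of vertices, and products multiply these numbers. A vertex of an intersection is the only common point of the affine hull of some face and some of the bounding hyperplanes.

(b) Consider the hyperplanes orthogonal to the nonzero images of the edge directions. They divide $\mathbb R^D$ into at most $(E+1)^D$ open cells. For linear objectives in one cell, the sign of the change along every edge is constant, so the optimal vertices are the same. Each vertex of the image is the unique optimum for an open set of objectives, and that set meets some cell.

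(c) Let $(\theta,\sum_i q_i)$ be a vertex of $P$. Let $S_i$ be the smallest face of $P_i$ containing $(\theta,q_i)$, and let $A_i$ be the projection of its affine hull to $\mathbb R^a$.

If some $y\ne0$ were parallel to every $A_i$, we could move $\theta$ by small multiples of $\pm y$ and adjust each $q_i$ linearly within $S_i$. This is impossible at a vertex. Hence $\bigcap_iA_i=\{\theta\}$, and at most $a$ of the $A_i$ already determine $\theta$. There are thus at most $(M+1)^a$ possible values of $\theta$.

For fixed $\theta$, the point $\sum_i q_i$ is a vertex of the Minkowski sum of the slices of the $P_i$. Distinct faces of a slice come from distinct faces of $P_i$. So the product of the slices has at most $M$ edge directions, and (b) gives at most $(M+1)^b$ vertices.

(d) Let $m=2$, and let $(x_0,x_1,x_2)$ be a vertex of the set of feasible triples. Then $(x_0,x_1)$ is a vertex of $R_1$ or $(x_1,x_2)$ is a vertex of $R_2$. Otherwise each pair could move both ways along a segment. If either segment keeps $x_1$ fixed, it moves the triple on its own. If neither does, the two can be scaled to agree in $x_1$ and combined.

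The remaining coordinate must be an endpoint of its feasible interval. So there are at most $2V$ vertices. For general $m$, compose the relations along a balanced binary tree. The bound doubles at each of the $\lceil\log_2m\rceil$ levels. ∎

From now on, *polynomial* means at most $N^C$ with $C$ depending only on $\kappa$ and $J$. Empty polytopes are allowed.

**Lemma 5.** Let $B$ be a block in which between 2 and $J$ buses are designated as *ports*. Suppose that the injection at every other bus is confined to a compact interval. Then the feasible port injections form a polytope with polynomially many vertices.

*Proof.* Call the ports and the junctions of $B$ *key buses*. The lines of $B$ split into *branches*, which are paths between key buses with no key bus in their interior. The two ends of a branch are distinct, because $B$ has no cut bus and has at least two key buses.

*Step 1: one branch.* The flows $f_1,\dots,f_m$ along a branch are constrained only by intervals for the $f_i$ and for the differences $f_i-f_{i+1}$. An edge direction of this polytope spans the solution space of some equations of the forms $y_i=0$ and $y_i=y_{i+1}$. It is therefore proportional to the indicator vector of an interval of indices, and there are at most $m^2$ such directions.

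The rest of the network sees only the end flows $f_1,f_m$ and the angle drop $\sum_if_i/\beta_i$. By Lemma 4(b), these triples form a polytope with polynomially many vertices.

*Step 2: a shallow tree.* Form a simple graph $S$ on the key buses, joining two of them when a branch does. If $S$ has at least three vertices, it is 2-connected. Each cycle of $S$ lifts to a cycle of $B$, so it has at most $\kappa+J$ vertices.

By a theorem of Dirac [18], a 2-connected graph with a path of length $\ell$ has a cycle of length at least $\sqrt\ell$. So a depth-first search tree of $S$ has depth at most $h=(\kappa+J)^2$. Every branch joins a bus to one of its ancestors. Assign each branch to its deeper end.

*Step 3: recursion.* Confine the key angles to $[-\Omega,\Omega]$, where $\Omega=\sum_lF_l/\beta_l$. This excludes no feasible flow, since the root angle can be set to zero.

For a key bus $v$, consider the subnetwork formed by $v$, its descendants and the branches assigned to them. Let $P_v$ be the set of feasible values of the following quantities:

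- the angles at the proper ancestors of $v$;
- the power that the subnetwork draws from each of these ancestors;
- the injections at the ports in the subnetwork, with zero entries for the other ports.

Balance is imposed at the buses of the subnetwork, but not at the ancestors. The polytope $P_v$ has dimension at most $2h+J$.

To obtain $P_v$, take the polytopes of the children of $v$ and of the branches assigned to $v$. Express each in the angles at $v$ and its ancestors, the powers drawn from those buses, and the port injections. For a branch, this takes only operations from Lemma 4(a) applied to Step 1.

These at most $N^2$ parts share their angle coordinates, and their other coordinates add. They are therefore combined as in Lemma 4(c). Next, require the total power drawn from $v$ to lie in its injection interval, or record that power as a port injection if $v$ is a port. Finally, project out the angle and the drawn power at $v$.

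By Lemma 4(a) and (c), the number of vertices of $P_v$ is polynomial in $N$ and in the numbers of vertices of its children's polytopes. There are at most $h+1$ levels, so the bound at the root is polynomial. The root polytope is the required set. ∎

To finish, form a tree whose nodes are the buses, the blocks and the renewable units. Join each bus to the blocks that contain it and to the units located there. A bus–block edge carries one scalar, the net power that the bus sends into the block. A unit–bus edge carries $w_j$.

Every cycle of $G$ lies in a block. So (1) is equivalent to one condition at each bus node and each block node, involving only the incident scalars. At a bus it is the demand interval. At a block it is the existence of a DC flow within the limits. All the scalars can be confined to a large box without changing $W$.

Keep only the paths between units. Each discarded component hangs by a single edge. Its conditions confine the scalar on that edge to a compact interval, unless they are infeasible, in which case $W$ is empty.

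The remaining tree has $J$ leaves, so every node has degree at most $J$. Each remaining block is covered by Lemma 5, with its remaining neighbors as ports. Each remaining bus imposes two linear inequalities.

This tree has at most $J-2$ nodes of degree three or more. They and the leaves are joined by at most $2J-3$ paths whose interior nodes have degree two. By Lemma 4(d), each path imposes on its two end scalars a polytope with polynomially many vertices.

We are left with boundedly many polytopes in boundedly many variables. Identifying shared variables, imposing $w\ge0$ and projecting onto $w$ are operations from Lemma 4(a). Hence $W$ has polynomially many vertices and facets. The signs of the demands were never used. ∎

### C. Proof of Proposition 2

Each ring is a minor of every larger ring, and each fan is a minor of every larger fan. If $\mathcal F$ omits a ring and a fan, it therefore omits $\mathsf{Ring}_n$ and $\mathsf{Fan}_n$ for a common $n$. By Lemma 2, $\kappa<4(n+1)^2$ throughout $\mathcal F$, and Proposition 1(b) gives case (a).

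Otherwise $\mathcal F$ contains all rings or all fans. Propositions 4 and 5 give $2^n$ edges on at most $2n+4$ buses. The last paragraph of Appendix A extends this to $J$ units, which gives case (b). ∎

### D. Proof of Proposition 3

We use the following result of Amenta and Ziegler [8]. For fixed $p\ge2$, there are $p$-dimensional polytopes with at most $m$ facets that have a planar projection with $\Omega(m^{\lfloor p/2\rfloor})$ vertices.

Write such a polytope as $Q=\{x:Ax\le\mathbf 1\}$, projected onto $(x_1,x_2)$. After reflecting $x_2$ if necessary, the function

$$g(s)=\max\{x_2:\ x\in Q,\ x_1=s\}=\min_k\,(b_k+y_ks)$$

has $\Omega(m^{\lfloor p/2\rfloor})$ pieces on its domain. Each $b_k$ is positive, since the origin is interior to $Q$.

*Step 1: positive coefficients.* Add a variable $x_0$, and put $\tau=\sum_{j=0}^px_j$. Fix $K>\max|A_{ij}|$. The inequalities

$$\tau\le0,\qquad\sum_{j=1}^pA_{ij}x_j+K\tau\le1\quad\forall i \tag{7}$$

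all have the form $\sum_{j=0}^p\alpha_{ij}x_j\le\gamma_i$ with $\alpha_{ij}>0$ and $\gamma_i\ge0$. They imply $(x_1,\dots,x_p)\in(1-K\tau)Q$.

Let $\Lambda=K\max_kb_k$, and choose $c>0$ with $2c|y_k|\le1$ for all $k$. Suppose that (7) holds, $\delta\le0$ and $x_1=s+2\delta$. Then, for every $k$,

$$\delta+c(x_2+\Lambda\tau)\le c(b_k+y_ks)+\delta(1+2cy_k)+c\tau(\Lambda-Kb_k)\le c(b_k+y_ks).$$

So for $s$ in the domain of $g$, the maximum of the left side is $cg(s)$. It is attained with $\delta=\tau=0$, at points that stay in a bounded set.

*Step 2: the network.* Take a center $o$ with unit 1, and buses $a_0,\dots,a_p$ with elastic demand, each adjacent to $o$. Add a bus $u$ with unit 2 and fixed demand $2L$, joined to $o$ and $a_1$ by lines of susceptance 1. Write $\theta_o-\theta_{a_j}=L+x_j$ and $\theta_o-\theta_u=L+\delta$. The limit $L$ on line $ou$ enforces $\delta\le0$. Balance at $u$ gives $w_2=L+x_1-2\delta$.

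For each inequality $i$ in (7), add a bus without demand. Join it to $o$ with susceptance $\eta$, and to each $a_j$ with susceptance $\eta\alpha_{ij}$. The flow from $o$ to this bus is

$$\eta\,\frac{\sum_j\alpha_{ij}(L+x_j)}{1+\sum_j\alpha_{ij}}.$$

Setting its limit to $\eta(L\sum_j\alpha_{ij}+\gamma_i)/(1+\sum_j\alpha_{ij})$ enforces inequality $i$.

These flows contribute $O(\eta)$ to the coefficient of each $x_j$ in $w_1$. For small $\eta$ we can therefore choose positive susceptances on the lines $oa_j$ so that

$$w_1=\text{const}+\delta+c(x_2+\Lambda\tau).$$

At $x=0$ and $\delta=0$, both outputs, all elastic demands and all the limited flows are positive multiples of $L$. For large $L$ they remain positive at the maximizers from Step 1. Choose the remaining limits and the demand intervals wide enough to admit those maximizers. Then the largest feasible $w_1$ at $w_2=L+s$ is $\text{const}+cg(s)$.

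The network has at most $m+p+4$ buses. Every line meets the set $\{o,a_0,\dots,a_p\}$, so every cycle has at most $2p+4$ buses. Thus $\kappa\le2p+4$, and $W$ has $\Omega(N^{\lfloor p/2\rfloor})$ edges. ∎
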